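# The Limit Laws of the Maximum Pseudolikelihood Estimator for Boltzmann Machines with Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum pseudolikelihood estimator (MPLE) of a fully visible Boltzmann machine is asymptotically normal. We determine what replaces this fact when hidden units are present, for a fixed machine with a locally identifiable true parameter. Suppose that the MPLE is computed over a box in which that parameter is identified, with ties broken lexicographically. Then every analytic function of the MPLE is either exact with probability tending to one, or has an error of order $n^{-q}$ with limit law $h(Z)$. Here $q$ is rational, $Z$ is a standard normal vector, and $h$ is semialgebraic and homogeneous of degree $2q$. Our main result is the converse: up to a scale factor, every such rate and law occurs in a restricted Boltzmann machine, and for $q<1/2$ it occurs for a single weight. We also construct identifiable machines, with bounded weights and nonsingular information, in which estimating one weight to a fixed accuracy requires a sample size doubly exponential in the number of units.

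## 1 Introduction

Boltzmann machines (BMs) [1] describe binary data as the visible part of a network with pairwise interactions. With $d$ visible and $m$ hidden units, the probability of $x\in\{-1,1\}^d$ is

$$\pi_\theta(x)\propto\sum_{y\in\{-1,1\}^m}\exp\left(\tfrac12\,(x,y)^TM(x,y)+b^T(x,y)\right),\tag{1}$$

where $M$ is symmetric with zero diagonal. The *architecture* is the graph of the entries of $M$ that may be nonzero, and $\theta\in\mathbb R^p$ collects these weights and all the biases. A BM is *restricted* (an RBM) if every edge joins a visible unit to a hidden unit. An RBM is *complete* if it has all $dm$ such edges.

For $m=0$, the maximum pseudolikelihood estimator (MPLE) was proved consistent by Hyvärinen [11] and asymptotically normal by Nguyen and Wood [17], who asked for an extension to hidden units. Classical arguments give one wherever the information matrix is nonsingular. For complete RBMs with $p<2^d$, this covers almost all parameters [6, 15]. The difficulty lies at the remaining parameters, and near them.

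Several parts of the singular theory are known. Likelihood ratios are governed by tangent cones [5, 7], and Bayesian asymptotics by learning coefficients [2, 21]. When the information has corank one, rates $n^{-1/(2s)}$ arise, with roots of normal variables as limits [19]. Slow rates are also well studied for finite mixtures [9, 10]. To our knowledge, the possible rates and limit laws have not been determined for BMs.

In this article, we determine them at locally identifiable parameters. Call $h:\mathbb R^k\to\mathbb R$ *admissible of degree* $2q$ if it is semialgebraic and $h(tz)=t^{2q}h(z)$ for $t>0$. It need not be continuous or locally bounded. Throughout, $Z$ is a standard normal vector of suitable dimension, and estimators are computed over a box in which the true parameter $\theta^0$ is identified. We prove the following.

1. Let $\psi$ be analytic, and break ties lexicographically. Unless $\psi(\hat\theta_n)$ is exact with probability tending to one, $n^q(\psi(\hat\theta_n)-\psi(\theta^0))$ has a nonzero limit $h(Z)$, with $q$ rational and $h$ admissible of degree $2q$ (Theorem 3).
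2. Up to scale, every such pair $(q,h)$ occurs in an RBM. For $q<1/2$, the function $\psi$ can be a single weight (Theorem 9 and Corollary 10).
3. Up to an independent $\chi^2$ summand, the squared distance from $Z$ to any closed semialgebraic cone is the limit of the deviance of some RBM (Theorem 11).
4. Estimating one weight of an identifiable RBM to a fixed accuracy can require doubly exponentially many observations, even with bounded weights and nonsingular information (Theorem 12).

The first result uses standard real algebraic geometry. The others rest on a construction that makes the identifiability equations of an RBM carry out an arbitrary computation. This strategy comes from the universality theorems of Mnëv [14] and Vakil [20]; see [3] for a counterpart in the training of feedforward networks. Hidden units were used to produce prescribed interactions in [16, 22], and a curved constraint was used to approximate squaring in [13]. Two further problems arise here. Every weight is free, so the components must hold their own shape, and the sampling noise depends on the machine being built.

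Section 2 introduces the MPLE, and Section 3 proves that limit laws exist. Section 4 contains the construction, the converse, and the consequences for inference. Section 5 concludes.

## 2 Maximum Pseudolikelihood Estimation

Let $\hat\pi_n$ be the empirical distribution of $n$ independent observations from $\pi^0=\pi_{\theta^0}$. Writing $x_{(j)}$ for $x$ without its $j$th element, put

$$\ell(\pi,\theta)=\sum_x\pi(x)\sum_{j=1}^d\log\pi_\theta(x_j\mid x_{(j)}).$$

An MPLE $\hat\theta_n$ is a maximizer of $\ell(\hat\pi_n,\cdot)$ over a set $\Theta$ that satisfies the following assumption.

**A1** The set $\Theta$ is a compact box with $\theta^0$ in its interior, and no other $\theta\in\Theta$ has $\pi_\theta=\pi^0$.

Such a box exists exactly when $\theta^0$ is locally identifiable. Reversing the *sign* of a hidden unit, that is, negating its bias and weights, never changes (1). When this is the only ambiguity, $\Theta$ can be arbitrarily large once a sign convention is fixed.

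All our arguments also apply to the maximum likelihood estimator (MLE), for which $\ell(\pi,\theta)=\sum_x\pi(x)\log\pi_\theta(x)$.

### 2.1 Consistency and Local Approximation

For nonempty $B\subseteq\{1,\dots,d\}$, let $x_B=\prod_{i\in B}x_i$. Define the interactions $J_B$ and the map $\Phi$ by

$$\log\pi_\theta(x)=\text{const}+\sum_BJ_B(\theta)x_B,\qquad \Phi(\theta)=J(\theta)-J(\theta^0)\in\mathbb R^{2^d-1}.$$

We say that a map $f$ has *limit cone* $\mathcal K$ at a zero $\xi^0$ if two conditions hold. Every accumulation point of $f(\xi)/t$, as $\xi\to\xi^0$ and $t\downarrow0$, belongs to $\mathcal K$. Also, every point of $\mathcal K$ equals $\lim_{t\downarrow0}f(\xi_t)/t$ for some $\xi_t\to\xi^0$. The next lemma is a version of Chernoff's argument [5].

**Lemma 1.** *Assume A1. Let $t\downarrow0$, let $\pi_t=\pi^0+tz_t$ be distributions with $z_t\to z$, and let $\theta_t$ maximize $\ell(\pi_t,\cdot)$. Then $\Phi(\theta_t)=O(t)$ and $\theta_t\to\theta^0$.*

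*Furthermore, there are a positive-definite matrix $H$ and a linear bijection $z\mapsto Y$, both continuous functions of $\pi^0$, with the following property. If $\Phi$ has limit cone $\mathcal K$ at $\theta^0$, then every accumulation point of $\Phi(\theta_t)/t$ is a nearest point of $\mathcal K$ to $Y$ in the norm $|v|_H=(v^THv)^{1/2}$.*

*Proof.* Regard $\ell$ as a function of an unrestricted vector $J$. Its second derivative in the direction $g=\sum_Ba_Bx_B$ is

$$-\sum_x\pi(x)\sum_j\operatorname{Var}_J(g\mid x_{(j)}),$$

which is negative when $\pi>0$ and $a\ne0$. Let $-H$ be the Hessian at the truth.

The first derivative at $J(\theta^0)$ is $\sum_x\pi(x)\mathcal Lg(x)$, where $\mathcal Lg=\sum_j(g-\mathbb E[g\mid x_{(j)}])$. Since $\mathbb E[g\mathcal Lg]=a^THa$, the map $a\mapsto\mathcal Lg$ is a bijection onto the functions of mean zero under $\pi^0$. Thus the gradient vanishes at $\pi^0$. At $\pi^0+tz$ it equals $tHY$, where $z\mapsto Y$ is a linear bijection defined on the hyperplane $\sum_xz(x)=0$.

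Strong concavity on compact sets and $\ell(\pi_t,\theta_t)\ge\ell(\pi_t,\theta^0)$ give $\Phi(\theta_t)=O(t)$. Assumption A1 then gives $\theta_t\to\theta^0$. Finally, uniformly for bounded $v$,

$$\ell(\pi_t,J(\theta^0)+tv)-\ell(\pi_t,J(\theta^0))=\tfrac{t^2}{2}\left(|Y|_H^2-|v-Y|_H^2+o(1)\right),\tag{2}$$

which proves the last assertion. □

The vector $\sqrt n(\hat\pi_n-\pi^0)$ has a normal limit that is nondegenerate on the hyperplane. By Skorokhod's representation, we may therefore apply Lemma 1 with $t=n^{-1/2}$ and a nondegenerate centered normal vector $Y$. For the MLE, $Y\sim N(0,H^{-1})$.

The information matrix is nonsingular exactly when $D\Phi(\theta^0)$ is injective. In that case $\mathcal K$ is the range of $D\Phi(\theta^0)$, and Lemma 1 gives asymptotic normality.

## 3 Existence of Limit Laws

We use the basic properties of semialgebraic sets from [4]. Let $\hat\theta(\pi)$ be the lexicographically largest maximizer of $\ell(\pi,\cdot)$, and let $e^\theta$ denote the elementwise exponential.

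**Lemma 2.** *There are finitely many maps $\theta^{(i)}(\pi)\in\Theta$ such that each $e^{\theta^{(i)}}$ is semialgebraic and, for every $\pi$, one of them equals $\hat\theta(\pi)$.*

*Proof.* Let $S(\pi)$ consist of the $\theta\in\Theta$ at which $\partial\ell/\partial\theta_l=0$ for every coordinate $\theta_l$ that is not at an endpoint of its interval. This set contains all maximizers. The derivatives are rational in $(\pi,e^\theta)$, so $S(\pi)$ is a semialgebraic family in these coordinates.

The function $\ell(\pi,\cdot)$ has derivative zero, except at finitely many points, along any semialgebraic path in $S(\pi)$. It is thus constant on each of the finitely many connected components. Hence $\hat\theta(\pi)$ is a local maximum of the lexicographic order on $S(\pi)$.

These local maxima form a semialgebraic family of finite sets. Indeed, an infinite set of them would contain an arc on which the order is strictly monotone, which is impossible. Their number is therefore uniformly bounded. List them in order, repeating the last when necessary. □

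We also need Puiseux's theorem with parameters (cf. [18]). *If $g(t,z)$ is a bounded semialgebraic function, defined for small $t>0$, then there are an integer $e\ge1$ and a dense open semialgebraic set $U$ such that $g$ is analytic in $(t^{1/e},z)$ near $\{0\}\times U$.* One obtains $U$ from a squarefree polynomial equation for $g$. Near a generic point $(0,z)$, its discriminant and leading coefficient vanish at most on $t=0$. The coefficients of the expansion in $t^{1/e}$ are iterated limits, so they are semialgebraic functions of $z$.

**Theorem 3.** *Consider any BM under A1. Let $\hat\theta_n=\hat\theta(\hat\pi_n)$, and let $\psi$ be real analytic near $\theta^0$. Then either $\mathbb P(\psi(\hat\theta_n)=\psi(\theta^0))\to1$, or*

$$n^q\left(\psi(\hat\theta_n)-\psi(\theta^0)\right)\xrightarrow{D}h(Z)\tag{3}$$

*for a rational $q\ge(2p)^{-p}$ and an admissible $h$ of degree $2q$ that is not almost everywhere zero.*

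*Proof.* Apply Puiseux's theorem to the elements of every $e^{\theta^{(i)}(\pi^0+tz)}$. After shrinking $U$, on each of its components each branch tends to $\theta^0$ either everywhere or nowhere. By Lemma 1, only branches of the first kind can be maximizers for small $t$, locally uniformly in $z$.

Analytic functions of $\pi^0+tz$ and of these branches have expansions in $t^{1/e}$ with analytic semialgebraic coefficients. Apply this to the pairwise differences of their criterion values and of their coordinates. Each difference either vanishes identically or has a leading coefficient, whose zero set we remove from $U$. All the signs are now fixed on each remaining component. Hence one branch equals $\hat\theta(\pi^0+tz)$ there for small $t$, locally uniformly in $z$.

On each component, $\psi(\hat\theta(\pi^0+tz))-\psi(\theta^0)$ is therefore identically zero or has a leading term of positive rational order in $t$. If it is zero on all components, the first alternative holds. Otherwise let $2q$ be the smallest order, and put

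$$h(z)=\lim_{t\downarrow0}t^{-2q}\left(\psi(\hat\theta(\pi^0+tz))-\psi(\theta^0)\right).$$

The limit is semialgebraic, and the convergence is locally uniform on $U$. The formula also defines $h$ on the cone generated by $U$, where it is homogeneous of degree $2q$. Set $h=0$ elsewhere. Since $U$ has full measure, (3) follows after a linear change of variables.

For the bound on $q$, note that $\pi_\theta(x)=P_x/\sum_{x'}P_{x'}$, where each $P_x$ is a polynomial of degree at most $p$ in $e^{2\theta}$. By A1, the polynomial $\sum_x(P_x-\pi^0(x)\sum_{x'}P_{x'})^2$ has an isolated zero at the truth. Near an isolated zero, a real polynomial of degree $D$ in $p$ variables has modulus at least a constant times the distance raised to the power $(D-1)^p+1$ [8]. Thus

$$|\hat\theta_n-\theta^0|^{(2p)^p}=O_P(|\Phi(\hat\theta_n)|^2)=O_P(1/n).\qquad\square$$

## 4 Universality

### 4.1 Two Kinds of Hidden Unit

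Put $G=\log\cosh$. In an RBM, a hidden unit with bias $c$ and weights $w_i$ adds $G(c+\sum_iw_ix_i)$ to $\log\pi_\theta$. Let $F_B$ be its contribution to $J_B$. This is odd in $w_i$ for $i\in B$ and even in the other weights. Negating $c$ multiplies it by $(-1)^{|B|}$. By Taylor expansion,

$$F_B=\left(\kappa_{|B|}+O(|w|^2)\right)\prod_{i\in B}w_i,\qquad\kappa_j=G^{(j)}(c),\tag{4}$$

where the factor in parentheses is analytic. With $\tau=\tanh c$,

$$\kappa_2=1-\tau^2,\quad\kappa_3=-2\tau\kappa_2,\quad\kappa_4=(6\tau^2-2)\kappa_2,\quad\kappa_5=8\tau(2-3\tau^2)\kappa_2.$$

Fix $c_0$ with $\tanh c_0=1/2$. None of these four numbers vanishes at $c_0$.

**Lemma 4.** *Consider a hidden unit with inputs $1,2,3$.*

*(a) If $c=c_0$ and the weights are $\pm\eta$, with $\eta>0$ small, then $(F_{12},F_{13},F_{23},F_{123})$ has a nonsingular Jacobian and $\partial_cF_{123}\ne0$.*

*(b) The contribution $F_{ij}$ has the sign of $w_iw_j$, and $|F_{ij}|\le|w_iw_j|$. Also, $F_{123}=0$ if and only if $cw_1w_2w_3=0$.*

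*(c) If the weights are nonzero, the four contributions in (a) determine the unit up to sign.*

*Proof.* (a) Use the coordinates $c$, $\log|w_i|$ and $\log|F_B|$. As $\eta\to0$, the Jacobian tends to that of the leading terms in (4). A direction in which all four leading terms are stationary makes $\kappa_3^2/\kappa_2^3=4\tau^2/(1-\tau^2)$ stationary. It therefore fixes $c$, and then the weights. The second claim follows from $\kappa_4\ne0$.

(b) The claims about $F_{ij}$ follow from $0<G''\le1$. The last claim follows from the identity

$$\prod_{x_1x_2x_3=-1}\cosh(c+w^Tx)-\prod_{x_1x_2x_3=1}\cosh(c+w^Tx)=\sinh2c\prod_{i=1}^3\sinh2w_i.$$

To verify it, pair the factors with equal $x_1$ and use $2\cosh(A+B)\cosh(A-B)=\cosh2A+\cosh2B$.

(c) The contributions determine the tensor $e^{c+w^Tx}+e^{-c-w^Tx}$ up to multiplication by the exponential of an affine function. A sum of two product tensors of order three, whose factors are linearly independent in each mode, has a unique two-term decomposition [12]. The ratio of the two terms gives $\pm(c,w)$. □

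The second kind of unit has inputs $o,1,2,3$. Its initial bias is $c_0$, and its initial weights are $(\rho/\lambda,\rho,\rho,\rho)$, where $\lambda\in[1,3]$. Call a parameter value of this unit *pinned* if $F_{o12},F_{o13},F_{o23}$ and $F_{o123}$ have their initial values. Let $s$ be the change in $F_{o1}$.

**Lemma 5.** *There are $\rho,s_0>0$ such that the following hold for all $\lambda\in[1,3]$.*

*(a) Every pinned unit has $w_1=w_2=w_3=:w$, and is determined up to sign by $s$.*

*(b) For $|s|\le s_0$, pinned units exist and form a curve that is analytic in $(s,\lambda)$. On this curve, the four pinned contributions have independent gradients and $w>0$. Also, $dw/ds$, $dF_{123}/ds$, $\partial_cF_{o12}$ and $\partial_cF_{o123}$ are nonzero.*

*(c) Let $\varphi_\lambda(s)$ be twice the change in $F_{12}$ along the curve. Then $\varphi_\lambda''(0)$, $\varphi_\lambda'''(0)$ and $\partial_\lambda\varphi_\lambda'(0)$ are nonzero.*

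*Proof.* (a) For small $\rho$ the pinned contributions are nonzero, so a pinned unit has nonzero bias and weights. Conditioning on $x_3=-x_2$ shows that $F_{o12}-F_{o13}$ is the third-order contribution of a unit with bias $c$ and weights $(w_o,w_1,w_2-w_3)$. This difference is zero, so Lemma 4(b) gives $w_2=w_3$. Similarly, $w_1=w_2$. Choose the sign of the unit so that $w>0$.

Put $S=x_1+x_2+x_3$. The coefficient of $x_o$ in $G(c+w_ox_o+wS)$ is half the logarithm of

$$e^{2w_o}\,\frac{e^{2wS}+e^{-2(c+w_o)}}{e^{2wS}+e^{-2(c-w_o)}}.$$

The number $s$ and the pinned contributions determine the four values of this expression up to a common factor. It is a nonconstant Möbius function of $e^{2wS}$, so the cross-ratio of the four values is that of the four points $e^{2wS}$. In a suitable order, this is $1+2\cosh4w$, which determines $w$. The Möbius function is then known up to a factor, and its zero and pole determine $c\pm w_o$.

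(b), (c) Divide the weights by $\rho$ and each $F_B$ by $\rho^{|B|}$. By (4), the resulting functions are analytic at $\rho=0$. By the implicit function theorem and compactness of $[1,3]$, it suffices to check the claims for the leading terms at $s=0$. Put

$$r=\frac{\kappa_2\kappa_4}{\kappa_3^2}=\frac{3\tau^2-1}{2\tau^2}.$$

At $c_0$, we have $r=-1/2$ and $dr/dc\ne0$.

Consider a direction in which $F_{o1}$ and the four pinned contributions are stationary. It makes $F_{o1}F_{o123}/(F_{o12}F_{o13})=r$ stationary, so it fixes $c$. The ratios $F_{o123}/F_{oij}$ then fix $w_1,w_2,w_3$, and $F_{o1}$ fixes $w_o$. The five functions are thus local coordinates, which gives the curve. Along it,

$$w\propto\frac{\kappa_3}{\kappa_4}=\frac{\tau}{1-3\tau^2},\qquad F_{o1}\propto r,\qquad F_{12}\propto\frac{1-r}{r^2},\qquad F_{123}\propto\frac{1-r}{r^3}.$$

The first and last expressions have nonzero derivatives. The first three derivatives of $(1-r)/r^2$ at $-1/2$ are $20$, $112$ and $864$. Initially $F_{12}/F_{o1}=\lambda$, so $\varphi_\lambda'(0)=-10\lambda/3$. The claims about $\partial_c$ follow from $\kappa_4\kappa_5\ne0$. □

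### 4.2 Machines that Compute

A *cell* has five visible units $o,o',1,2,3$ and two hidden units. The first is the unit of Lemma 5. Its *twin* has inputs $o',1,2,3$, the same initial weights, and the opposite bias.

Suppose that all interactions of order at least three in the cell are held fixed. Both units are then pinned, with values $s$ and $s'$, and together they contribute $F_{123}(s)-F_{123}(s')$ to $J_{123}$. If $|s|,|s'|\le s_0$, Lemma 5(b) forces $s=s'$. The linearized equations have the corresponding conclusion. Thus the cell has one degree of freedom, its *value* $s$. The cell changes the interactions on the six *linear ports* $\{o,i\}$ and $\{o',i\}$ by $s$. It changes those on the three *nonlinear ports* $\{i,j\}$ by $\varphi_\lambda(s)$.

An *absorber* on a port is a unit from Lemma 4(a), whose inputs are the two ends of the port and a new, private visible unit. If its three contributions of order at least two that involve the private unit are held fixed, its contribution to the port is its only degree of freedom. That contribution may be given either initial sign.

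A *program* has input variables $\xi_1,\dots,\xi_a$ and a list of instructions. Each instruction defines a new variable by

$$s_{\rm new}=\pm s_i,\qquad s_{\rm new}=s_i+s_j\ \ (i\ne j),\qquad\text{or}\qquad s_{\rm new}=\varphi_\lambda(s_i).$$

Some variables are declared to be outputs. By inserting copies, we arrange that each variable has at most three linear occurrences, including its definition and any use as an output, and at most one nonlinear occurrence. We turn a program into an RBM in four steps.

1. Take a disjoint cell for each variable, with the value of $\lambda$ required by its nonlinear occurrence. Wherever $\lambda$ is unspecified, take $\lambda=2$.
2. Take a new pair of visible units for each instruction and for each output. Write each instruction as an equation with zero on one side.
3. For each occurrence of a variable, add a cell called a *cable*. Identify its port $\{o,1\}$ with an unused port of the variable's cell, linear or nonlinear as required. Identify its port $\{o',2\}$ with the pair of the instruction or output. Negating the cable's weight at $o'$ reverses its contribution to this pair. Choose this sign so that the cable delivers the required term whenever the interaction on its first port is unchanged.
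4. Place one absorber on every unused port of every cell. If a hidden unit has absorbers on at least two of its linear ports, give two of them opposite signs.

Let $\theta^0$ consist of these initial values, with all other weights and all visible biases zero. In the *sparse* architecture, only the edges just described are present. In the complete architecture, every visible-hidden weight is free. The number of units is linear in the length of the program, and the degrees in the sparse architecture are bounded by an absolute constant.

No two cables join the same variable to the same instruction. Consequently, two cells share at most two visible units, and they share two only at a port identified in step 3. Split $\Phi=(\Phi_0,\Phi_1)$, where $\Phi_1$ consists of the coordinates of the output pairs.

**Lemma 6.** *For every sufficiently small $\eta$, there is an $s_1>0$, independent of the program, with the following properties.*

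*(a) On the inputs for which all variables have modulus below $s_1$, there is an analytic immersion $\xi\mapsto\theta(\xi)$ with $\theta(0)=\theta^0$. It satisfies $\Phi_0(\theta(\xi))=0$, and $\Phi_1(\theta(\xi))$ is the output of the program.*

*(b) In both architectures, $\ker D\Phi_0(\theta(\xi))$ is the tangent space of this immersion.*

*(c) In the sparse architecture, let $\theta\in\mathbb R^p$ be any solution of $\Phi_0(\theta)=0$. Then $\Phi_1(\theta)$ is the output for an input $\xi$ at which all variables have modulus at most $\eta^2$. If $\theta(\xi)$ is defined, then $\theta=\theta(\xi)$ up to the signs of the hidden units.*

*Proof.* (a) Give each variable's cell its computed value. Let each cable and each absorber cancel the change on the port to which it is attached, and let the visible biases cancel the changes of order one. The instructions say precisely that the changes on their pairs sum to zero. Choose $s_1$ so that the cells stay on their curves and the conclusions of Lemma 4(a) persist for the absorbers. The inputs are values of cells, so the map is an immersion.

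(b) First consider the sparse architecture. Each set of three or more visible units lies in at most one cell or absorber. A vector in the kernel therefore moves each cell and each absorber only along its one degree of freedom. The port equations determine the movements of the cables and absorbers from those of the variables. The instructions determine all variables from the inputs, and the equations of order one determine the visible biases. The kernel thus has dimension at most $a$, as required.

For the complete architecture, it suffices to show that a kernel vector has no component on an additional edge. Let hidden unit $j$ have input set $A_j$ in the sparse architecture, and let $i\notin A_j$. Differentiation in the weight $(j,i)$ contributes $\partial_cF_B$ to the coordinate $B\cup\{i\}$, for each $B\subseteq A_j$. There are three cases.

*The unit $j$ belongs to a cell that does not contain $i$.* No other parameter contributes to the five-element set $A_j\cup\{i\}$, since only the twin shares three inputs with $j$. As $\partial_cF_{o123}\ne0$, the component vanishes.

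*The unit $j$ belongs to a cell that contains $i$.* Each cell has two such weights, from the first unit to $o'$ and from the twin to $o$. They are the only parameters that contribute to $\{o,o',1,2,3\}$ and to $\{o,o',1,2\}$. Their contributions are

$$(\partial_cF_{o123},\ \partial_cF_{o12})\qquad\text{and}\qquad\pm(-\partial_cF_{o123},\ \partial_cF_{o12}).$$

These vectors are independent, so both components vanish.

*The unit $j$ is an absorber.* The set $A_j\cup\{i\}$ has four elements and contains the private unit of $j$. Of the parameters not yet eliminated, only the weight $(j,i)$ contributes to it, because no two absorbers share a port. The component vanishes by Lemma 4(a).

(c) All four-input units are pinned. By Lemma 5(a), each changes its three linear ports by a common amount.

By Lemma 4(b), the fixed private contributions of an absorber determine the sign of its contribution to the port. Initially, that contribution has modulus at most $\eta^2$. A positive absorber can therefore decrease it by at most $\eta^2$, and a negative one can increase it by at most $\eta^2$. Hence $|s|\le\eta^2$ for every unit with absorbers of both signs on its linear ports. This includes both units of every cable. Any other four-input unit has a cable on a linear port, and inherits the bound from that cable.

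Take $\eta^2\le s_0$. By Lemma 5(a), all these units lie on their curves, up to sign, and so twins have equal values. The remaining pair equations say that the values follow the program. Finally, Lemma 4(c) determines the absorbers up to sign, and the equations of order one determine the visible biases. □

**Lemma 7.** *(a) For $\mu$ in any fixed bounded interval, a program computes a function $\Lambda_\mu(s)=\mu s(1+O(s))$, uniformly in $\mu$. Only one of its constants $\lambda$ depends on $\mu$, and it does so continuously.*

*(b) For every polynomial map $f$ with $f(0)=0$ and every $\nu$, a program computes a map $\tilde f(\xi)=f(\xi)+O(|\xi|^\nu)$.*

*Proof.* (a) Copies, negations and additions give all integer linear combinations. By Lemma 5(c),

$$\varphi_\lambda(s)-\varphi_2(s)=(\lambda-2)\,s\,\chi(\lambda,s),$$

where $\chi$ is analytic and $\chi(\lambda,0)\ne0$. The slope at zero is strictly monotone in $\lambda$. Multiply by a sufficiently large fixed integer, and choose $\lambda$ to make the slope $\mu$.

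(b) Let $g$ be analytic with $g(0)=0$, and let $j\le\nu$. By invertibility of the Vandermonde matrix, some integer combination of $g(s),g(2s),\dots,g(\nu s)$ equals

$$R\,g^{(j)}(0)s^j+O(s^{\nu+1}),$$

where $R\ne0$ does not depend on $g$. Taking $j=1$ and $g=\Lambda_\mu$ gives multiplication by any real constant, to this order. Taking $j=2$ and $g=\varphi_2$ then gives squaring. Products follow by polarization, and polynomials by composition. □

### 4.3 Main Results

We first encode the desired limit law in a polynomial map.

**Lemma 8.** *Let $q\in(0,1/2)$ be rational, let $h:\mathbb R^k\to\mathbb R$ be admissible of degree $2q$, and let $\mathcal C\ne\{0\}$ be a closed semialgebraic cone in $\mathbb R^k$. There is a polynomial map $f:\mathbb R^a\to\mathbb R^{k+2}$ such that:*

*(a) the origin is an isolated zero of $f$;*

*(b) $f$ has limit cone $\mathcal C\times\mathbb R^2$ at the origin;*

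*(c) if $\xi\to0$, $t\downarrow0$ and $f(\xi)/t\to(z,z',z'')$, where $z\ne0$ is a continuity point of $h$, then $t^{-2q}\xi_1\to h(z)$.*

*Proof.* Let $\Gamma$ be the closure of

$$\left\{\left(z,\ \frac1{1+|h(z)|},\ \frac{h(z)}{1+|h(z)|}\right):z\in\mathcal C,\ |z|=1\right\}.$$

This set is compact and semialgebraic, so it is a finite union of sets defined by weak polynomial inequalities [4, Theorem 2.7.2]. Replacing each inequality by an equation with a squared slack variable, we see that $\Gamma$ is the projection of a compact algebraic set $V=\{Q_0=0\}$. With one more slack variable, $V$ lies on a sphere $|v|=R$. For large $l$, the polynomial

$$Q=Q_0^2+(|v|^2-R^2)^{2l}$$

is nonnegative, has zero set $V$, and has leading form $|v|^D$, where $D=4l$. Write $(v_*,v_\alpha,v_\beta)$ for the coordinates of $v$ that project to $\Gamma$.

Choose positive integers with $K/L=2q$ and $L\ge\max(D,K)+2$. Let $\xi=(\xi_1,y,u)$, where $y$ is a scalar and $u$ has the dimension of $v$. Define the polynomial map

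$$f(\xi)=\left(y^{2L-2}u_*,\quad y^{2D}Q(u/y^2)-y^{2D+2},\quad\xi_1^3+u_\alpha\xi_1-y^{2K}u_\beta\right).\tag{5}$$

For $y\ne0$, put $v=u/y^2$.

Suppose that $f(\xi)=0$ with $\xi$ small. If $y\ne0$, then $Q(v)=y^2$. Thus $v$ is near $V$ and $v_*\ne0$, which contradicts the vanishing of the first component. If $y=0$, the second component is $|u|^D$, so $u=0$ and then $\xi_1=0$. This proves (a).

Next, suppose that $\xi\to0$ and $f(\xi)/t\to(z,z',z'')$ with $z\ne0$. The first component gives $y\ne0$ and $t=O(y^{2L}|v|)$. The second then gives $Q(v)=y^2+O(y^4|v|)$. Hence $v$ is bounded and approaches $V$. It follows that

$$y^{2L}\sim t|z|,\qquad v_*\to z/|z|,\qquad z\in\mathcal C.$$

If $h$ is continuous at $z$, then $v_\alpha$ has a positive limit and $v_\beta/v_\alpha\to h(z/|z|)$. The third component reads

$$\xi_1(\xi_1^2+y^2v_\alpha)=y^{2K+2}v_\beta+O(y^{2L}).$$

Therefore $\xi_1=O(y^{2K})$, and then $\xi_1=y^{2K}(h(z/|z|)+o(1))$. This proves (c) and the first condition in (b).

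For the second condition, take $(z,z',z'')$ with $0\ne z\in\mathcal C$. Put $y=(t|z|)^{1/(2L)}$, and choose $v^0\in V$ with $v^0_*=z/|z|$. The number $y^2+tz'y^{-2D}$ is positive for small $t$ and tends to zero. On a line through $v^0$ where $Q$ is not identically zero, $Q$ takes this value at points $v\to v^0$. Set $u=y^2v$, and solve the cubic that makes the last component of (5) equal to $tz''$. Then $\xi\to0$ and $f(\xi)/t\to(z,z',z'')$. The set of attainable limits is closed, so it also contains the points with $z=0$. □

**Theorem 9.** *Let $q\in(0,1/2)$ be rational, and let $h$ be admissible of degree $2q$. There are an RBM, a locally identifiable parameter $\theta^0$, a weight $w$, and a constant $c>0$ such that*

$$n^q(\hat w_n-w^0)\xrightarrow{D}c\,h(Z)$$

*for every box satisfying A1 and every choice of MPLE. Each hidden unit has at most four nonzero weights at $\theta^0$. We can require either one of the following:*

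*(i) the RBM is complete;*

*(ii) the RBM has bounded degrees, and $\pi^0$ determines $\theta^0$ in all of $\mathbb R^p$, up to the signs of the hidden units.*

*The same statement holds for the MLE.*

*Proof.* Take $f$ from Lemma 8 with $\mathcal C=\mathbb R^k$. Its zero is isolated, so $|f(\xi)|$ is bounded below by a power of $|\xi|$ near the origin. Lemma 7 therefore gives a program that computes $\tilde f=f+o(|f|)$.

Let $\mathcal A$ be the compact convex set of lower triangular matrices of order $k+2$ with nonnegative diagonal and Frobenius norm at most one. For $A\in\mathcal A$, extend the program so that its $i$th output is

$$\sum_{j\le i}\Lambda_{A_{ij}}(\tilde f_j(\xi))=(Af(\xi))_i+o(|f(\xi)|).\tag{6}$$

The resulting machines have the same architecture for all $A$, and $\theta^0$ is continuous in $A$.

Choose $\eta$ so small that, when all variables have modulus at most $\eta^2$, the factors $1+O(s)$ from Lemma 7(a) in (6) are positive and $\tilde f$ vanishes only at zero. This choice does not depend on $A$. If $A$ is invertible and the outputs (6) vanish, then $\tilde f_1,\tilde f_2,\dots$ vanish in turn, so $\xi=0$. By Lemma 6(c), property (ii) then holds in the sparse architecture. The rest of the proof applies to either architecture.

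Let $E$ be the orthogonal complement of $\ker D\Phi_0(\theta^0)$. By Lemma 6(b), the formula $\theta=\theta(\xi)+e$, with $e\in E$, defines local coordinates. Define the linear map

$$T(\zeta,e)=(0,\zeta)+D\Phi(\theta^0)e.$$

It is injective, because $D\Phi_0(\theta^0)$ is injective on $E$. By (6),

$$\Phi(\theta)=T(Af(\xi),e)+o(|f(\xi)|+|e|).\tag{7}$$

Write the $H$-orthogonal projection of $Y$ onto the range of $T$ as $T(\zeta(Y),e(Y))$, and let $\Sigma(A)$ be the covariance matrix of $\zeta(Y)$. This matrix is defined and positive-definite for every $A\in\mathcal A$, including singular $A$. It is continuous in $A$, since the kernel has constant dimension.

Map $A$ to the Cholesky factor of $\Sigma(A)$, divided by its Frobenius norm. This is a continuous map of $\mathcal A$ into itself, so Brouwer's theorem gives a fixed point. Fix that $A$. It is invertible, and

$$\Sigma(A)=\sigma^2AA^T\quad\text{for some }\sigma>0.\tag{8}$$

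By (7), $|\Phi(\theta)|$ is comparable to $|f(\xi)|+|e|$ near $\theta^0$. Hence $\theta^0$ is locally identifiable. By Lemma 8(b), $\Phi$ has limit cone

$$\mathcal K=T\left(A(\mathcal C\times\mathbb R^2)\times E\right).\tag{9}$$

For $\mathcal C=\mathbb R^k$, this is the range of $T$. Lemma 1, with (7) and (8), gives

$$\hat e_n=O_P(n^{-1/2}),\qquad\sqrt n\,f(\hat\xi_n)\xrightarrow{D}A^{-1}\zeta(Y)\sim N(0,\sigma^2I).$$

A semialgebraic function is continuous almost everywhere, so Lemma 8(c) yields $n^q\hat\xi_{n,1}\xrightarrow{D}\sigma^{2q}h(Z)$.

Finally, let $w$ be the weight $w_1$ in the cell of the input $\xi_1$, and let $\gamma=dw/ds\ne0$ at $s=0$. Then

$$\hat w_n-w^0=\gamma\hat\xi_{n,1}(1+o_P(1))+O_P(n^{-1/2}).$$

Since $q<1/2$, the result follows with $c=|\gamma|\sigma^{2q}$, on starting from $-h$ if $\gamma<0$. □

**Corollary 10.** *Up to a positive scale factor, the rates and nonzero limit laws in (3), over all BMs, locally identifiable parameters and analytic functions $\psi$, are exactly those given by a rational $q>0$ and an admissible $h$ of degree $2q$ that is not almost everywhere zero. All of them occur for complete RBMs and polynomial $\psi$.*

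*Proof.* Necessity is Theorem 3. For sufficiency, choose an odd $N$ with $q/N<1/2$. Apply Theorem 9 to $q/N$ and the real root $h^{1/N}$, and take $\psi=(w-w^0)^N$. □

For example, $h(z)=|z|^{2q}z_1/z_2$ gives a weight whose limit law has no mean. More generally, take $h(z)=(|z|^2/k)^qg(z/|z|)$, where $g$ is constant on each of finitely many bands of the sphere. The variable $g(Z/|Z|)$ can have any finitely supported law, and $|Z|^2/k\to1$ as $k\to\infty$. Thus, at each rational $q<1/2$, the rescaled limit laws of single weights are weakly dense among all distributions on $\mathbb R$.

### 4.4 Statistical Inference

To test whether a machine has enough hidden units, one can use the deviance

$$\Delta_n=2n\min_{\theta\in\Theta}\sum_x\hat\pi_n(x)\log\frac{\hat\pi_n(x)}{\pi_\theta(x)}.$$

The model is semialgebraic. Hence, under the null hypothesis, $\Delta_n$ converges to the squared distance from a standard normal vector to a closed semialgebraic cone [7]. This result also has a converse.

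**Theorem 11.** *For every closed semialgebraic cone $\mathcal C\subseteq\mathbb R^k$, there are an RBM, a locally identifiable $\theta^0$, and an integer $\nu\ge0$ such that, under A1,*

$$\Delta_n\xrightarrow{D}\chi^2_{(\nu)}+\operatorname{dist}^2(Z,\mathcal C),$$

*with independent summands. Either (i) or (ii) of Theorem 9 can be required.*

*Proof.* Replacing $\mathcal C$ by $\mathcal C\times\mathbb R$ does not change the law of the distance, so assume that $\mathcal C\ne\{0\}$. Follow the proof of Theorem 9 as far as (9), using the MLE, this cone, $h=0$ and $q=1/4$. By (2), $\Delta_n$ converges to $\operatorname{dist}_H^2(Y,\mathcal K)$, where $Y\sim N(0,H^{-1})$.

The component of $Y$ orthogonal to the range of $T$ contributes an independent $\chi^2$ variable. Within the range, minimizing over $e$ leaves the quadratic form $\Sigma(A)^{-1}$ in $\zeta$. By (8), the remaining term is the squared Euclidean distance from the standard normal vector $\sigma^{-1}A^{-1}\zeta(Y)$ to $\mathcal C\times\mathbb R^2$. □

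Singular parameters also affect the regular parameters at a fixed distance from them. The next result applies to every estimator, whatever its running time.

**Theorem 12.** *There are constants $C,\varepsilon>0$ with the following property. For every $k\ge1$, there are an RBM with at most $Ck$ units and degrees at most $C$, a weight $w$, and parameters $\theta^-,\theta^0,\theta^+$ with entries bounded by $C$, such that:*

*(a) each of the three parameters is globally identifiable, up to the signs of the hidden units;*

*(b) the information is nonsingular at $\theta^\pm$, so the MPLE is asymptotically normal there under A1;*

*(c) any estimator of $|w|$ that has error at most $\varepsilon$ with probability at least $2/3$, under both $\theta^+$ and $\theta^-$, requires $n\ge2^{3^k}/3$;*

*(d) at $\theta^0$ and under A1, the MPLE of $w$ has the exponent $q=1/(2\cdot3^k)$.*

*Proof.* By Lemma 7, one fixed program computes $g(s)=s^3+O(s^4)$. Fix $\eta$ so small that $g'>0$ on $0<|s|\le\eta^2$. Then fix $\delta\le\min(\eta^2,1/4)$ so that, for $|s|\le\delta$, all variables of this program have modulus below $s_1$ and $|g(s)|\le|s|^3/(4\delta^2)$.

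Compose the program with itself $k$ times, take the sparse architecture, and put $\theta^\pm=\theta(\pm\delta)$. By induction,

$$|g^{\circ k}(\pm\delta)|\le2\delta\cdot2^{-3^k}.$$

Since $g$ is injective on $[-\eta^2,\eta^2]$, Lemma 6(c) gives (a). The derivative of $g^{\circ k}$ is nonzero at $\pm\delta$, so Lemma 6(b) shows that $D\Phi(\theta^\pm)$ is injective. This gives (b).

Let $w$ be the weight $w_1$ in the input cell. By Lemma 5(b), its values at $\theta^+$ and $\theta^-$ are positive and differ by a nonzero amount that does not depend on $k$. Call this amount $3\varepsilon$. The two distributions differ only in the output interaction, and by at most $2^{-3^k}$. Their total variation distance is therefore at most $2^{-3^k}$, and that of the samples is at most $n2^{-3^k}$. An estimator as in (c) requires the latter distance to be at least $1/3$.

Finally, (7) holds at $\theta^0$ with $f(\xi)=\xi^{3^k}$ and $A=1$. The power is odd, so the limit cone is the range of $T$. By Lemma 1, $\sqrt n\,\hat\xi_n^{3^k}$ has a nondegenerate normal limit, which gives (d). □

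These machines have $p=O(k)$ parameters. Together with Theorem 3, this shows that, for large $p$, the smallest exponent $q$ among BMs with at most $p$ parameters lies between $(2p)^{-p}$ and $2^{-cp}$, where $c>0$ is an absolute constant. For strongly identifiable univariate mixtures, by comparison, the reciprocal of the minimax exponent is linear in the number of parameters [9].

## 5 Conclusions

We have answered the question of [17] at locally identifiable parameters. With hidden units, the limit laws of analytic functions of the MPLE are, up to scale, exactly the homogeneous semialgebraic transforms of a normal vector. RBMs with four nonzero weights per hidden unit already produce all of them. Moreover, identifiability, nonsingular information, bounded weights and bounded degrees together do not rule out a doubly exponential sample size for estimating one weight.

Some cases remain open. Our results do not cover parameters that fail to be locally identifiable, as typically happens when a hidden unit is redundant. For single weights, the classification covers the rates slower than $n^{-1/2}$. The converse is proved for restricted architectures, and global identifiability only for the sparse ones. It would be useful to know whether the converse persists when all the weights between visible units are also free.
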